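# Algorithmic Monoculture with Many Firms: A Sharp Threshold and the Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When competing decision makers adopt the same ranking algorithm, their errors become correlated. Kleinberg and Raghavan showed that this can create a Braess-type paradox for two firms: a more accurate shared algorithm is a dominant strategy, yet it lowers welfare. They left the analysis for more firms open. We determine when the paradox persists in large markets under their Gaussian random utility model. With $n$ candidates of independent uniform values, and for every accuracy of the human evaluators, it occurs when the number of firms is at most $n^{2/3-\delta}$ and is impossible when that number is between $n^{2/3+\delta}$ and $n^{1-\delta}$. For a bounded value distribution with endpoint exponent $a$, the critical exponent is $2/(a+2)$. We also prove the paradox for arbitrary joint value distributions when evaluators are sufficiently noisy and at most about half of the candidates are hired. Finally, we show that the worst-case welfare ratio is exactly 2, whatever the factor by which the algorithm is more accurate.

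## 1 Introduction

Learned rankings are used to screen applicants for jobs and loans, and one vendor often serves many competitors. The accuracy of a predictor for a single user then no longer determines its value to all of its users.

Kleinberg and Raghavan [2021] introduced the standard model of this *algorithmic monoculture*. Each firm ranks candidates either with its own human evaluator or with a shared algorithm, and the firms hire in random order. The *monoculture paradox* occurs when the algorithm is more accurate than each evaluator and is a strictly dominant strategy, but every firm would gain if nobody used it.

**Our motivation:** Kleinberg and Raghavan prove the paradox for two firms, under Mallows rankings and under Gaussian or Laplace noise with three candidates. For more firms they give a numerical example, and they ask whether the paradox occurs for every value distribution and every evaluator accuracy. They phrase this question for Mallows rankings. We answer it in their Gaussian model, where errors depend on the candidates' values. They also ask how much welfare can be lost when welfare is nonnegative, and they report a Gaussian example with a loss of about 4%.

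**Our contributions:**

- In Section 3, we locate the number of firms at which the paradox disappears in a large market with independent values. For uniform values it is $n^{2/3+o(1)}$, regardless of the evaluators' accuracy. Beyond it the inefficiency reverses: firms can abandon an algorithm whose general adoption would improve on human evaluation.
- In Section 4, we prove the paradox for any $k\ge2$ firms, any $n\ge 2k-1$ candidates and any nondegenerate joint value distribution with finite second moments, provided that evaluators are noisy enough.
- In Section 5, we show that the paradox can destroy half of the welfare, which is the most possible. This holds for every accuracy ratio greater than one.

### 1.1 Related works

The closest work after Kleinberg and Raghavan [2021] is that of Kleinberg, Sinanaj and Tardos [2026]. They bound the price of anarchy by 2 for any number of firms and a broad class of rankings that includes Gaussian noise. Their tightness example uses purpose-built ranking distributions. We borrow its payoff pattern, in which one ranking finds the best candidate at once and overlooks the remaining value. We show that Gaussian noise produces this pattern even when the harmful ranking has the smaller noise variance.

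Peng and Garg [2024] study two-sided matching markets and identify a wisdom-of-crowds advantage of independent evaluation. The same effect is at work in Section 5. Hedden and Raghavan [2026] examine objections to monoculture and compare shared and independent Gaussian evaluations in simulations. We know of no earlier threshold for the paradox in terms of the number of firms. Our proofs use classical facts about order statistics and their concomitants [Rényi, 1953; David and Nagaraja, 2003].

## 2 Notations and problem formulation

There are $k\ge 2$ firms and $n>k$ candidates, whose values $(X_1,\dots,X_n)$ are drawn from a distribution $\mathcal D$. A ranking of accuracy $\theta$ sorts the candidates by the scores $\theta X_i+Z_i$, where the $Z_i$ are independent standard normals. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the normal density, distribution function and tail.

Each firm chooses $A$ or $H$. Firms choosing $A$ share one ranking of accuracy $\theta_A$. Each firm choosing $H$ has its own ranking of accuracy $\theta_H$. Different rankings use independent noise. The firms are then ordered uniformly at random, and each hires its highest-ranked available candidate. A firm's payoff is the expected value of its hire.

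Let $W_A$ and $W_H$ be the total payoffs in the all-$A$ and all-$H$ profiles, and let $\lambda=\theta_A/\theta_H$.

**Definition 1.** The market $(n,k,\mathcal D,\theta_H)$ is *paradoxical* if, for some $\theta_A>\theta_H$, strategy $A$ is strictly dominant and $W_A<W_H$.

## 3 The critical number of firms

Section 3.1 describes the value model. Section 3.2 reduces the game to a score of individual candidates, and Section 3.3 derives the threshold. Proofs are in Appendix A.

### 3.1 The value model

In this section the values are i.i.d. from a bounded distribution with upper endpoint $x^*$, and

$$\mathbb P(X\ge x^*-y)\sim c\,y^a\qquad(y\downarrow0)$$

for some $a,c>0$. We call $a$ the *endpoint exponent*. A density that is continuous and positive at $x^*$ has $a=1$.

After shifting and rescaling, we may write $X_i=-Y_i$, where the *shortfall* $Y_i\in[0,1]$ has a law $\nu$ with lower endpoint 0. Put $\theta=\theta_H$, fix $\delta\in(0,1/2]$, and let $\Lambda=2/\sqrt\delta$. All estimates hold as $n\to\infty$, uniformly over $2\le k\le n^{1-\delta}$ and $1\le\lambda\le\Lambda$. Constants may depend on $\nu,\theta,\delta$.

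Suppose the first $j-1$ firms use the strategies $s\in\{A,H\}^{j-1}$. Let $c_A(s)$ and $c_H(s)$ be the expected shortfall of the next hire under each strategy. Define

$$C_A=\sum_{j=1}^k c_A(A^{j-1}),\qquad C_H=\sum_{j=1}^k c_H(H^{j-1}),\qquad C_{\rm dev}=\sum_{j=1}^k c_H(A^{j-1}).$$

Then $W_A=-C_A$ and $W_H=-C_H$. The all-$A$ profile is a Nash equilibrium exactly when $C_A\le C_{\rm dev}$.

### 3.2 The displacement score

Let $\pi_1,\pi_2$ be the first two candidates in an evaluator's ranking of the whole pool. The *displacement score*

$$\psi(y)=\mathbb E\big[(Y_{\pi_2}-y)\,\mathbf 1\{\pi_1=1\}\mid Y_1=y\big]$$

is the harm done to an evaluator by removing one candidate of shortfall $y$. Write $Y^H=Y_{\pi_1}$ and $h=\mathbb E Y^H$. Let $Y^A_i$ be the shortfall of the algorithm's $i$-th ranked candidate.

The first lemma says that the harms done by earlier hires add up.

**Lemma 3.1.** There is $p=n^{-1+o(1)}$ such that $|C_H-kh|\le k^2p$, $|C_{\rm dev}-kh|\le k^2p$, and

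$$C_{\rm dev}-C_H=\sum_{i=1}^k(k-i)\big[\mathbb E\psi(Y_i^A)-\mathbb E\psi(Y^H)\big]+O(k^2n^{-1-\delta/2}).$$

The second lets us ignore profiles in which the opponents use both strategies.

**Lemma 3.2.** For large $n$, if $C_A<C_{\rm dev}$, then $A$ is strictly dominant.

### 3.3 The threshold

It remains to decide whether $C_H<C_A<C_{\rm dev}$ is possible. We regard $C_A$ and $C_{\rm dev}$ as functions of $\lambda$.

**Lemma 3.3.**

(a) For large $n$, $C_A(1)>C_H>C_A(\Lambda)$.

(b) There is a positive sequence $\omega_n=n^{-1+o(1)}$ such that, whenever $|C_A-kh|\le k^2p$,

$$C_{\rm dev}-C_H=\omega_n\,k(k-1)\left(a+2-\frac{a\log n}{\log(n/k)}+o(1)\right).$$

**Theorem 3.4.** Fix a value distribution with endpoint exponent $a$, any $\theta_H>0$ and any $\delta>0$. Let $\gamma=2/(a+2)$. For all sufficiently large $n$:

1. If $2\le k\le n^{\gamma-\delta}$, the market is paradoxical.
2. If $n^{\gamma+\delta}\le k\le n^{1-\delta}$, it is not. In fact, $W_A>W_H$ for every $\theta_A\ge\theta_H$ at which all-$A$ is a Nash equilibrium. Moreover, for some $\theta_A>\theta_H$ we have $W_A>W_H$ although all-$A$ is not an equilibrium.

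Two effects compete. The algorithm makes its best hires first, so at equal welfare it depletes the pool sooner than the evaluators do. Its hires are also less dispersed, so it removes fewer of the exceptional candidates whom an evaluator would miss most. The second effect grows with the accuracy ratio needed for equal welfare, which satisfies $\lambda^2\sim\log n/\log(n/k)$. It overtakes the first at $\lambda^2=(a+2)/a$.

## 4 Arbitrary values and noisy evaluators

Theorem 3.4 shows that the paradox does not hold for all distributions and all accuracies at once. It does hold for all distributions if the accuracy is allowed to be small.

**Theorem 4.1.** Let $k\ge2$ and $n\ge 2k-1$. Let $\mathcal D$ be any joint distribution with finite second moments under which the values are not almost surely all equal. Then the market is paradoxical for all sufficiently small $\theta_H>0$.

The proof gives an interval of suitable ratios $\lambda$ that depends only on $n$ and $k$.

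## 5 The worst-case welfare loss

By Lemma 3.1, the loss per firm in Theorem 3.4 tends to zero. Other value distributions can produce a much larger loss.

For nonnegative values and rankings with i.i.d. log-concave additive noise, no profile has more than twice the welfare of any Nash equilibrium [Kleinberg, Sinanaj and Tardos, 2026, Theorems 1 and 3 and Proposition 3]. This bound cannot be improved in the Gaussian model.

**Theorem 5.1.** For every $\theta_A>\theta_H>0$ and $\varepsilon>0$, there are $n$, $k$ and distinct deterministic nonnegative values for which $A$ is strictly dominant and $W_H\ge(2-\varepsilon)W_A$.

Thus, at each accuracy ratio $\lambda>1$, the supremum of $W_H/W_A$ over nonnegative markets in which $A$ is dominant is exactly 2. Requiring a vendor's noise to be a fixed factor smaller than the evaluators' does not improve the worst case.

## 6 Conclusion

Under Gaussian noise, the monoculture paradox extends to polynomially many firms and then disappears, at an exponent set by the top of the value distribution. In the worst case it costs half of the welfare. Theorem 3.4 does not cover the critical window $k=n^{\gamma+o(1)}$, the range $k=n^{1-o(1)}$, or unbounded values. We make no claim about Mallows rankings.

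## A Proofs

Section A.1 collects estimates that are used in Sections A.2–A.4 to prove Theorem 3.4. Sections A.5 and A.6 are independent of these and have their own local notation. All payoffs are continuous in the accuracies, because the score distributions are continuous in total variation.

### A.1 The top of a Gaussian ranking

Write $L=\log n$. The letters $c,C$ denote positive constants that may change from line to line.

**Winning probabilities.** Define $t_*$ by $\bar\Phi(t_*)=L^2/n$, and let $p=2\bar\Phi(t_*-\theta)$. Since $t_*\sim\sqrt{2L}$, we have $p=n^{-1+o(1)}$.

Fix the values. An evaluator gives a specified candidate a score above $t_*-\theta$ with probability at most $p/2$. Among any $n/2$ or more specified candidates, all scores are below $t_*-\theta$ with probability at most $e^{-L^2/2}$. Hence, for large $n$ and any menu of at least $n-k$ candidates,

$$\mathbb P(\text{a given candidate is first})\le p,\qquad \mathbb P(\text{a given pair are the first two})\le p^2. \tag{1}$$

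**Top scores.** Let $S_{(1)}>\dots>S_{(n)}$ be the ordered scores $Z_i-\lambda\theta Y_i$. Let $\bar F(t)=\int\bar\Phi(t+\lambda\theta y)\,\nu(dy)$ be the tail of one score, and put $Q=-\log\bar F$. The normal hazard rate at $t\ge0$ lies in $[t,t+1]$. Since $Q'(t)$ is a weighted average of normal hazard rates at the points $t+\lambda\theta y$,

$$t\le Q'(t)\le t+C\qquad(t\ge0). \tag{2}$$

By Rényi's representation, $Q(S_{(i)})=\sum_{m=i}^n\xi_m/m$, where the $\xi_m$ are independent standard exponentials. Define

$$t_0=Q^{-1}\Big(\sum_{m=k}^n\frac1m\Big),\qquad V_i=Q(S_{(i)})-Q(t_0),\qquad v_i=\mathbb EV_i=\sum_{m=i}^{k-1}\frac1m\quad(i\le k).$$

By (2), $t_0=\sqrt{2\log(n/k)}+O(1)$. Also $\operatorname{Var}V_i\le2$ and $v_i\le1+\log(k/i)$, so $\sum_{i\le k}(1+v_i^2)=O(k)$.

The number of scores above $t_0/2$ is binomial with mean $n(k/n)^{1/4+o(1)}\ge kn^{\delta/2}$. By Chernoff's bound, the event $\mathcal E=\{S_{(k)}\ge t_0/2\}$ fails with probability at most $\exp(-n^{\delta/3})$. Its complement contributes less than any power of $1/n$ to the expectations below. On $\mathcal E$, integrating (2) gives, for $i\le k$,

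$$|S_{(i)}-t_0|\le \frac{2|V_i|}{t_0},\qquad t_0(S_{(i)}-t_0)=V_i+O\Big(\frac{1+V_i^2}{t_0}\Big). \tag{3}$$

These statements also hold for $k=1$. Let $b=\sqrt{2L}+O(1)$ be the value of $t_0$ when $k=\lambda=1$, and put $\beta=\theta b$. In general $t_0$ is of order $b$.

**Values given scores.** Let $M(s)=\int e^{-sy}\nu(dy)$. The Abelian theorem for Laplace transforms [Feller, 1971, XIII.5] gives, for each integer $l\ge0$,

$$M(s)\sim c's^{-a},\qquad \int y^le^{-sy}\nu(dy)\sim\frac{\Gamma(a+l)}{\Gamma(a)}s^{-l}M(s)\qquad(s\to\infty), \tag{4}$$

where $c'>0$.

Let $\mathbb E_{u,\kappa}$ denote expectation for $z=\beta Y$ when $\nu$ is reweighted by $\exp(-(1+u)z-\kappa z^2/2)$ and normalized. Conditional on a candidate's score being $t$, its rescaled shortfall has exactly this law, with

$$1+u=\lambda t/b,\qquad \kappa=\lambda^2/b^2. \tag{5}$$

Consider the region $1+u\ge\sqrt\delta/3$, $0\le\kappa\le\Lambda^2/b^2$. On $\mathcal E$ it contains the parameters of the top $k$ candidates. In this region the factor $e^{-\kappa z^2/2}$ is bounded below on the support $[0,\beta]$, and it tends to 1 locally uniformly. By (4), every moment of $z$ is therefore uniformly bounded. For bounded $u$, the law of $z$ approaches the Gamma law with shape $a$ and rate $1+u$, together with all moments.

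Suppose $|g(z)|\le C(1+z)$. The first two derivatives of $\mathbb E_{u,\kappa}g$ in $(u,\kappa)$ are joint cumulants of $g$, $-z$ and $-z^2/2$, so they are uniformly bounded. Taylor's theorem yields

$$\mathbb E_{u,\kappa}g=\mathbb E_{0}g-u\operatorname{Cov}_0(g,z)-\frac\kappa2\operatorname{Cov}_0(g,z^2)+O(u^2+\kappa^2), \tag{6}$$

where the subscript 0 means $u=\kappa=0$.

**Gaps between ranks.** Let $\mu(t)=\mathbb E[Y\mid \text{score}=t]$ and $\alpha_i=\mathbb EY^A_i=\mathbb E\mu(S_{(i)})$. Then $C_A=\sum_{i\le k}\alpha_i$. We have $\mu'(t)=-\lambda\theta\operatorname{Var}(Y\mid \text{score}=t)$. This is negative everywhere, and by the Gamma limit it is at most $-c/b^2$ on $[t_0/2,2b]$.

Fix $i<k$. With probability at least $1/4$, the top $k$ scores lie in that interval and $\xi_i\ge1$. In that case (2) gives $S_{(i)}-S_{(i+1)}\ge c/(ib)$. Thus

$$\alpha_{i+1}-\alpha_i\ge\frac{c}{ib^3}\qquad(i<k). \tag{7}$$

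### A.2 Reduction to the displacement score

**Proof of Lemma 3.1.** Let $U$ be the set hired before an evaluator's turn. Given the values, $U$ is independent of the evaluator's ranking $\pi$. The evaluator hires $\pi_1$ unless $\pi_1\in U$. By (1), $|c_H(s)-h|\le kp$, which proves the first two bounds.

Unless both $\pi_1$ and $\pi_2$ lie in $U$, the shortfall of the hire equals

$$Y_{\pi_1}+\sum_{i\in U}(Y_{\pi_2}-Y_i)\mathbf 1\{\pi_1=i\}.$$

The exception has probability at most $k^2p^2$. Let

$$\Delta_i=\mathbb E[(Y_{\pi_2}-Y_i)\mathbf 1\{\pi_1=i\}\mid Y_1,\dots,Y_n].$$

Then $\mathbb E[\Delta_i\mid Y_i]=\psi(Y_i)$ and $|\psi|\le p$.

Change one value $Y_l$ with $l\ne i$, keeping the noise fixed. The variable inside the definition of $\Delta_i$ changes only if $i$ and $l$ are the first two candidates before or after the change. By (1), $\Delta_i$ changes by at most $4p^2$. The bounded differences inequality [McDiarmid, 1989], applied conditionally on $Y_i$, and a union bound give

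$$\mathbb E\max_i|\Delta_i-\psi(Y_i)|=O(p^2\sqrt{nL}).$$

Consequently

$$c_H(s)=h+\mathbb E\sum_{i\in U}\psi(Y_i)+O\big(kp^2(k+\sqrt{nL})\big).$$

For $s=A^{j-1}$, the set $U$ consists of the algorithm's first $j-1$ candidates. For $s=H^{j-1}$, each earlier hire is first in its evaluator's full ranking except with probability at most $kp$. Its expected displacement score is therefore $\mathbb E\psi(Y^H)+O(kp^2)$. Subtract the two cases, sum over $j$, and use $p^2(k+\sqrt{nL})=O(n^{-1-\delta/2})$. ∎

**Proof of Lemma 3.2.** It suffices to show, for all $j\le k$ and $s\in\{A,H\}^{j-1}$, that

$$c_H(s)-c_A(s)\ge c_H(A^{j-1})-\alpha_j. \tag{8}$$

Averaging over the random order then shows that $A$ gains at least $(C_{\rm dev}-C_A)/k$ against any opponents. Let $s$ contain $q$ copies of $H$. For $q=0$, (8) is an equality, so assume $q\ge1$.

*The payoff of $H$.* Every algorithmic hire under $s$ is among the algorithm's first $j-1$ candidates. The hired sets under $s$ and $A^{j-1}$ therefore have a symmetric difference of size at most $2q$. Applying (1) to the union of the two remaining menus gives

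$$|c_H(s)-c_H(A^{j-1})|\le2qp. \tag{9}$$

*The rank obtained by $A$.* Let the $j$-th firm use $A$. Denote its hire by $I$, and the rank of $I$ in the algorithm's full ranking by $R$. Let $N\le q$ count the earlier human hires that are among the algorithm's first $k$. Then $R\le j-q+N\le j$.

Conditional on all values and algorithmic scores, (1) gives $\mathbb EN\le qkp\le q/4$. So $R\le j-\lceil q/2\rceil$ with conditional probability at least $1/2$. By (7) and the monotonicity of $\mu$,

$$\mathbb E\mu(S_{(R)})\le\tfrac12\big(\alpha_j+\alpha_{j-\lceil q/2\rceil}\big)\le\alpha_j-\frac{cq}{kb^3}. \tag{10}$$

*Adverse selection.* We must also allow for the fact that $I$ was passed over by $q$ evaluators. Fix a candidate $i$ with algorithmic score $S_i$. Consider a modified process in which evaluators cannot hire $i$, and let $E_i$ be the event that it hires $i$ at stage $j$. Then $\{I=i\}\subseteq E_i$, and $E_i$ is independent of $Y_i$ given $S_i$. With $d_i=\mathbb P(E_i\setminus\{I=i\})$,

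$$\mathbb E[Y_i\mathbf 1\{I=i\}]\le\mathbb E[\mu(S_i)\mathbf 1_{E_i}]\le\mathbb E[\mu(S_i)\mathbf 1\{I=i\}]+d_i.$$

On $E_i\setminus\{I=i\}$, candidate $i$ outscores the winner at some human stage of the modified process. All those winners score at least $t_*-\theta$, except with probability at most $qe^{-L^2/2}$. The evaluators' noises for $i$ are independent of the modified process. Hence

$$d_i\le qp\,\big(\mathbb P(I=i)+d_i\big)+qe^{-L^2/2}.$$

Since $qp=o(1)$, summing over $i$ gives $\sum_id_i\le3qp$. Together with (10),

$$c_A(s)\le\alpha_j-\frac{cq}{kb^3}+3qp.$$

Because $kb^3p\to0$, this and (9) imply (8). ∎

### A.3 The second-order expansion

**Proof of Lemma 3.3.** Put $u_0=\lambda t_0/b-1$ and $u_i=\lambda S_{(i)}/b-1$. By (3), $|u_i-u_0|\le C|V_i|/b^2$ on $\mathcal E$. The map $u\mapsto\mathbb E_{u,\kappa}z$ is Lipschitz, so (5) and the Gamma limit give

$$\frac{\beta C_A}{k}=\frac a{1+u_0}+o(1),\qquad \beta h=a+o(1). \tag{11}$$

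*Part (a).* At $\lambda=1$ we have $\alpha_1=h$, so (7) gives $C_A/k-h\ge c/b^3$. At $\lambda=\Lambda$ we have $1+u_0\ge2-o(1)$, so (11) gives $h-C_A/k\ge c/b$. Both gaps exceed $|C_H/k-h|$, which is at most $kp$.

*Part (b), step 1: locating $\lambda$.* The hypothesis and (11) imply $u_0=o(1)$. Hence

$$\lambda^2=\frac{\log n}{\log(n/k)}+o(1). \tag{12}$$

Apply (6) with $g(z)=z$ to both rankings, and average over $i\le k$. This gives

$$\beta(C_A/k-h)=-u_0\operatorname{Var}_0(z)+O(u_0^2+b^{-2}).$$

The left side is $o(b^{-2})$, and $\operatorname{Var}_0(z)\to a>0$. Thus $u_0=O(b^{-2})$. Now (3) gives

$$b^2u_i=b^2u_0+\lambda^2V_i+O\big((1+V_i^2)/b\big),\qquad u_i^2=O\big((1+V_i^2)/b^4\big).$$

The evaluator's first choice is the case $k=\lambda=1$, in which $u_0=v_1=0$. Subtract the two instances of (6). The terms $\mathbb E_0g$ cancel exactly. Uniformly over $i\le k$ and $|g(z)|\le C(1+z)$, we obtain

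$$\begin{aligned}b^2\big[\mathbb Eg(\beta Y^A_i)-\mathbb Eg(\beta Y^H)\big]={}&-(b^2u_0+\lambda^2v_i)\operatorname{Cov}_0(g,z)\\&-\frac{\lambda^2-1}2\operatorname{Cov}_0(g,z^2)+o(1+v_i^2).\end{aligned} \tag{13}$$

Let $\bar v=k^{-1}\sum_{i\le k}v_i$. Take $g(z)=z$ in (13) and average over $i$. Since $\operatorname{Cov}_0(z,z^2)\to2a(a+1)$,

$$b^2u_0=-\lambda^2\bar v-(\lambda^2-1)(a+1)+o(1). \tag{14}$$

*Step 2: the limit of the displacement score.* In this step, $\bar F$ and $\mu$ refer to $\lambda=1$. Let $T$ be the second largest of $n$ evaluator scores. Its density is $n\bar F(t)$ times the density of the maximum of $n-1$ scores. Conditioning on the best rival score therefore gives

$$n\psi(y)=\mathbb E\left[\frac{\bar\Phi(T+\theta y)}{\bar F(T)}\,(\mu(T)-y)\right].$$

For $t\ge0$ and $y\in[0,1]$, the normal hazard bounds give

$$e^{-(\theta t+C)y}\le\bar\Phi(t+\theta y)/\bar\Phi(t)\le e^{-\theta ty}.$$

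Integrating in $y$ and using (4), we get $\bar F(t)/\bar\Phi(t)=(1+o(1))M(\theta t)$, uniformly for $t\ge b/3$. Define $g_n(z)=n\beta M(\beta)\psi(z/\beta)$ on $[0,\beta]$. Then

$$g_n(z)=\mathbb E\Big[(1+o(1))\,(T/b)^a\,e^{-z(T+O(1))/b}\,(\beta\mu(T)-z)\,\mathbf 1\{T\ge b/3\}\Big]+o(1).$$

The omitted event is negligible by Section A.1 with $k=2$, since $1/\bar F(T)\le n$ on it.

By (3), $T/b\to1$ in probability. Its positive part has bounded moments, because $T\le\max_iZ_i$. Also, $\beta\mu(T)$ is bounded on $\{T\ge b/3\}$ and tends to $a$ in probability. It follows that $|g_n(z)|\le C(1+z)$ and that, locally uniformly,

$$g_n(z)\to G(z)=(a-z)e^{-z}.$$

Thus the covariances of $g_n$ in (13) converge to those of $G$ under the Gamma law with shape $a$ and rate 1.

Under that law, $\mathbb E[z^le^{-z}]=2^{-a-l}\Gamma(a+l)/\Gamma(a)$. With $K=2^{-a}a(a+1)/4$, this gives

$$\operatorname{Cov}(G,z)=-\mathbb E[(a-z)^2e^{-z}]=-K$$

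and

$$\operatorname{Cov}(G,z^2)-2(a+1)\operatorname{Cov}(G,z)=\mathbb E\big[G\cdot(z^2-2(a+1)z+a(a+1))\big]=\frac{K(a+2)}2.$$

*Step 3: summation.* Substitute these values and (14) into (13):

$$b^2\big[\mathbb Eg_n(\beta Y^A_i)-\mathbb Eg_n(\beta Y^H)\big]=K\Big[\lambda^2(v_i-\bar v)-\frac{(\lambda^2-1)(a+2)}4\Big]+o(1+v_i^2).$$

Exchanging the order of summation gives $\sum_iv_i=k-1$ and $\sum_i(k-i)v_i=(k-1)(3k-2)/4$. Hence

$$\sum_{i\le k}(k-i)(v_i-\bar v)=\frac{k(k-1)}4,\qquad\sum_{i\le k}(k-i)=\frac{k(k-1)}2.$$

The weighted errors sum to $o(k^2)$. Therefore

$$\sum_{i\le k}(k-i)\big[\mathbb E\psi(Y_i^A)-\mathbb E\psi(Y^H)\big]=\omega_nk(k-1)\big(a+2-a\lambda^2+o(1)\big),$$

where $\omega_n=K/(8n\beta M(\beta)b^2)$. By (4), $\omega_n=n^{-1+o(1)}$, so the error in Lemma 3.1 is absorbed. Equation (12) completes the proof. ∎

### A.4 The threshold

**Proof of Theorem 3.4.** Decreasing $\delta$ strengthens the statement, so assume $\delta\le1/2$. By Lemma 3.3(a), the equation $C_A(\lambda)=C_H$ has a smallest and a largest solution in $(1,\Lambda)$. By Lemma 3.1, the hypothesis of Lemma 3.3(b) holds at every solution. The bracket in Lemma 3.3(b) is positive for $k\le n^{\gamma-\delta}$ and negative for $k\ge n^{\gamma+\delta}$.

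In case 1, $C_{\rm dev}>C_H=C_A$ at the smallest solution. Decreasing $\lambda$ slightly gives $C_H<C_A<C_{\rm dev}$, still with $\lambda>1$. By Lemma 3.2, the market is paradoxical.

In case 2, suppose $C_H\le C_A\le C_{\rm dev}$ for some $\lambda\in[1,\Lambda]$. Lemma 3.1 gives $|C_A-kh|\le k^2p$. Lemma 3.3(b) then gives $C_{\rm dev}<C_H$, a contradiction.

To handle $\lambda>\Lambda$, note that the algorithm's top-$k$ set maximizes $\sum_{i\in U}(Z_i-\lambda\theta Y_i)$ over sets of size $k$. Adding the optimality inequalities for two values of $\lambda$ shows that its total shortfall is nonincreasing in $\lambda$. Hence $C_A(\lambda)\le C_A(\Lambda)<C_H$.

Finally, slightly above the largest solution we have $C_{\rm dev}<C_A<C_H$. This is the last assertion. ∎

### A.5 Noisy evaluators

Let $Z_{1:n}<\dots<Z_{n:n}$ be standard normal order statistics. For $2\le m\le n$, define

$$e_m=\mathbb EZ_{m:m},\qquad f_m=\mathbb E\Big[Z_{m:n}-\frac1m\sum_{i\le m}Z_{i:n}\Big].$$

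**Lemma A.1.** The ratio $e_m/f_m$ is strictly decreasing on $(n+1)/2\le m\le n$, and it equals 1 at $m=n$.

**Proof.** The value at $m=n$ is immediate. Let $r=\varphi/\Phi$ and $J(t)=t+r(t)=\mathbb E[t-Z\mid Z<t]$. Then $rJ=-r'$, which is decreasing because $r$ is convex [Sampford, 1953]. Put

$$B_m=\frac{mf_m}{m-1}=\mathbb EJ(Z_{m:n}),\qquad D_m=\frac{me_m}{m-1}=m\,\mathbb Er(Z_{m:m}).$$

The last identity holds because $m$ standard normals have total mean zero, and given their maximum $t$ the others have mean $-r(t)$.

Define $\rho$ by $\rho(-\log\Phi(t))=r(t)$. Then $\rho(0)=0$, and $(\rho^2)'=2r(t)J(t)$ increases with $s=-\log\Phi(t)$. Thus $\rho(s)/\sqrt s$ is increasing. Since $D_m=m\,\mathbb E\rho(\xi/m)$ for a standard exponential $\xi$, the sequence $D_m/\sqrt m$ is decreasing. So

$$D_{m+1}/D_m\le1+\frac1{2m}.$$

Next, $m\,\mathbb E[Z_{m+1:n}-Z_{m:n}]=m\binom nm\int\Phi^m\bar\Phi^{n-m}=\mathbb E[1/r(Z_{m:n})]$. Therefore

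$$mB_{m+1}=(m-1)B_m+\mathbb E[1/r(Z_{m:n})].$$

Let $\chi=1/r-(\pi/2)J$. Since $r(0)J(0)=2/\pi$, we have $\chi(t)\ge0$ for $t\ge0$. Also

$$\chi(t)+\chi(-t)=\frac1{\varphi(t)}-\frac{\pi\varphi(t)}{2\Phi(t)\bar\Phi(t)}\ge0.$$

This inequality is equivalent to $4\Phi(t)\bar\Phi(t)\ge e^{-t^2}$. The two sides of the latter are the probabilities that a planar standard Gaussian lies outside $[-t,t]^2$ and outside its circumscribed disc.

For $m\ge(n+1)/2$, the density of $Z_{m:n}$ at $t\ge0$ is at least its density at $-t$. Hence $\mathbb E\chi(Z_{m:n})\ge0$, and

$$B_{m+1}/B_m\ge1+\frac{\pi/2-1}m>D_{m+1}/D_m.\qquad∎$$

**Proof of Theorem 4.1.** Put $\theta_H=t$ and $\theta_A=\lambda t$. We expand the payoffs at $t=0$. Let $T_i$ be $\lambda$ times the algorithm's noise for candidate $i$, plus the noises of all $k$ evaluators for $i$. Fix the sequence of strategies, and let $I_j$ be the $j$-th hire.

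For fixed values $x$ with mean $\bar x$, centering the values leaves the rankings unchanged. Differentiating the Gaussian density gives

$$\frac{d}{dt}\mathbb E_t x_{I_j}\Big|_{t=0}=\mathbb E_0\Big[x_{I_j}\sum_i(x_i-\bar x)T_i\Big]=\frac{\|x-\bar x\mathbf 1\|^2}{n-1}\,\mathbb E_0T_{I_j}.$$

The second equality uses the symmetry among candidates at $t=0$ and $\mathbb E_0\sum_iT_i=0$. By Pinsker's inequality, the difference quotients are $O(\|x-\bar x\mathbf 1\|^2)$, so we may average over $\mathcal D$. Up to a common positive factor, the first-order payoff at stage $j$ is thus $\mathbb E_0T_{I_j}$.

Let $m=n-j+1$ be the number of available candidates. Let $\eta_j$ be the expected average of $T_i$ over them, and write $\mathbb E_0T_{I_j}=\eta_j+g_j$. Then $\eta_1=0$ and $\eta_{j+1}=\eta_j-g_j/(m-1)$. The first-order welfare is

$$-(n-k)\eta_{k+1}=(n-k)\sum_{j=1}^k\frac{g_j}{n-j}. \tag{15}$$

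Condition on the earlier hires and their winning scores. At $t=0$, the noises of the available candidates remain independent across candidates and rankings. Within each ranking they are standard normals truncated above at that ranking's last winning score, which we take to be $+\infty$ if it has not been used. Only the ranking used at stage $j$ therefore contributes to $g_j$. Strategy $H$ gives $g_j=e_m$.

Strategy $A$ gives $\lambda$ times the expected gap between the maximum and the mean of $m$ normals truncated at its last winning score $\tau$. This gap increases with $\tau$, because the truncated quantiles are $\Phi^{-1}(u\Phi(\tau))$ and $s\mapsto\Phi^{-1}(e^s)$ is convex. Moreover, $\tau$ is at least the $(j-1)$-th largest algorithmic score, with equality under all-$A$. So $g_j\ge\lambda f_m$, with equality under all-$A$.

The term $\eta_j$ does not depend on the $j$-th firm's own strategy. Let all sums now run over $n-k+1\le m\le n$. By the preceding bounds and (15), the paradox holds for all small $t$ provided that

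$$\frac{\sum e_m}{\sum f_m}<\lambda<\frac{\sum e_m/(m-1)}{\sum f_m/(m-1)}.$$

Since $n\ge2k-1$, Lemma A.1 applies to this range of $m$. It shows that the left endpoint exceeds 1. Both $e_m/f_m$ and $1/(m-1)$ strictly decrease, so they have positive covariance under weights proportional to $f_m$. This says exactly that the interval is nonempty. ∎

### A.6 The worst-case loss

**Proof of Theorem 5.1.** Rescale so that $\theta_H=1$ and $\theta_A=\lambda>1$, and assume $\varepsilon<1$. Put $b=\sqrt{2\log n}$. For $z\ge0$ we have $\bar\Phi(zb)\le n^{-z^2}$, and for fixed $z\ge 0$ we have $\bar\Phi(zb)=n^{-z^2+o(1)}$.

*Parameters.* We choose $r,s\in(0,1)$ such that, with $w=\sqrt{1-r^2}$,

$$\lambda(1-r)<w,\qquad 1-r<s,\qquad \eta:=\min_{z\ge w}\big[z^2+(\lambda s-z)_+^2\big]>1. \tag{16}$$

Start from $s=1$ and $r_0=(\lambda^2-1)/(\lambda^2+1)$, for which $w_0=2\lambda/(\lambda^2+1)$. The first condition then holds with equality, and the second holds strictly.

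If $\lambda^2>2$, the third holds because $\eta\ge\lambda^2/2$. Otherwise $w_0\ge\lambda/2$, so the minimum is at $w_0$. It exceeds $w_0^2+r_0^2=1$ because

$$\lambda-w_0-r_0=\frac{(\lambda-1)^2(\lambda+1)}{\lambda^2+1}>0.$$

Increasing $r$ and decreasing $s$ slightly gives (16).

*The market.* Fix an integer $m$ and $\rho\in(0,\varepsilon]$ with $m\rho(1-r)=(1-\varepsilon)s$. Take $k=\lfloor n^{r^2}\rfloor$ firms. The candidates are one *star* of value $x_1=sb$, then $m$ *medium* candidates of value $x_2$, and $N=n-m-1$ candidates of value zero.

Let $P_N(x)$ be the probability that an evaluator ranks a candidate of value $x$ above $N$ zeros. Choose $x_2>0$ so that $kP_N(x_2)=\rho$.

The maximum of $N$ normals is below $b$ with probability $1-o(1)$. For each fixed $s'<1$, it is below $s'b$ with probability at most $\exp(-n^{c})$ for some $c>0$. Thus $P_N(ub)=n^{-(1-u)^2+o(1)}$ for $u\in(0,1)$. It follows that

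$$x_2=(1-r+o(1))b,\qquad m\rho x_2=(1-\varepsilon+o(1))x_1. \tag{17}$$

*How often evaluators hire a medium candidate.* We claim that, at every stage, an evaluator hires a given available medium candidate with probability $(1+o(1))\rho/k$.

For the upper bound, at least $N-k$ zeros remain. The quantity $(N+1)P_N(x)=\mathbb E\exp(xZ_{N+1:N+1}-x^2/2)$ increases with $N$ for $x>0$. Hence

$$P_{N-k}(x_2)\le\frac{N+1}{N-k+1}P_N(x_2).$$

For the lower bound, fix $s'\in(s,1)$. The candidate beats all zeros and scores above $s'b$ with probability at least $P_N(x_2)-\exp(-n^c)$. Independently, the star and the other medium candidates all score below $s'b$ with probability $1-o(1)$. This proves the claim.

*Welfare.* An available star is hired by an evaluator with probability at least $n^{-(1-s)^2+o(1)}$, since it suffices that only the star scores above $b$. As $1-s<r$, the all-$H$ profile hires the star with probability $1-o(1)$. It hires each medium candidate with probability $1-e^{-\rho}+o(1)$. By (17),

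$$W_H\ge\big(1+(1-\varepsilon)^2-o(1)\big)x_1.$$

In the algorithm's ranking, the $k$-th best zero scores $(w+o(1))b$ in probability, while a medium candidate scores $(\lambda(1-r)+o(1))b$. By (16), the all-$A$ profile hires a medium candidate with probability $o(1)$. So $W_A\le(1+o(1))x_1$.

*The star's algorithmic rank.* Call this rank $R$. A medium candidate outranks the star with probability $o(1)$. If the star scores $zb$, the number of zeros above it, capped at $k$, has expectation at most $n^{1-\max(z,w)^2}$. The variable $z$ has density $(b/\sqrt{2\pi})\,n^{-(z-\lambda s)^2}$. Split the integral at $w$ and $\lambda s$. By (16), each piece is $O(bn^{1-\eta})$. Hence

$$\mathbb E\min(R-1,k)=o(1). \tag{18}$$

*Dominance.* Fix a firm and its opponents' strategies. Let $B$ be the event that the firm hires the star when it uses $H$. We claim that $\mathbb P(B,\,R>1)=o(1/k)$, uniformly in those strategies.

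If at least $k/2$ firms, including this one, use $H$, symmetry bounds this probability by $2\mathbb P(R>1)/k$. Otherwise more than $k/2$ firms use $A$. The number of them that precede our firm is uniform and independent of $R$, and $B$ requires this number to be less than $R$. Thus $\mathbb P(B\mid R)\le\min(2R/k,1)$. In both cases (18) proves the claim.

Now compare the firm's two strategies using the same order and scores. When $R=1$, strategy $A$ hires the star whenever $H$ does. With probability $(1-o(1))/k$, the firm moves first, $R=1$, and its evaluator does not rank the star first; here we use $s<1$. Strategy $A$ therefore earns at least $(1-o(1))x_1/k$ more than $H$ from the star.

By (17), strategy $H$ earns at most $(1-\varepsilon+o(1))x_1/k$ from medium candidates. So $A$ is strictly dominant for large $n$, and $W_H/W_A\ge2-2\varepsilon-o(1)$.

Payoffs are continuous in the values, so a small perturbation makes the values distinct and preserves the strict inequalities. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
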